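# Matching Upper and Lower Bounds for the Deviation of Multivariate Empirical Distribution Functions

Claude

*Autonomous unpublished manuscript*

Let $F_n$ be the empirical distribution function of $n$ independent random vectors in $R^d$, and let $F$ be the average of their distribution functions. We prove that, for all $n$, $d$ and $0<\epsilon<1$,

$$P\{\sup_x|F_n(x)-F(x)|\ge\epsilon\}\le C^d\,(1+n\epsilon^2/d)^{d-1}(1-\epsilon)^{-\lfloor d/2\rfloor}e^{-nI(\epsilon)},$$

where $C$ is an absolute constant and $I(\epsilon)\ge2\epsilon^2+4\epsilon^4/9$ is the large deviation rate of the Kolmogorov statistic. In each dimension, independent observations from one fixed distribution attain this bound, truncated at one, for all $n$ and $\epsilon$, up to a factor exponential in $d$. With the same accuracy, the smallest factor that can replace $2e^2(2n)^d$ in Devroye's inequality for all $\epsilon$ is $(1+n/d)^{(d-1)/2}$.

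*Key words and phrases:* Multivariate Kolmogorov statistic, tail inequality, large deviations, upper bound theorem.

## 1. Introduction

Consider independent random vectors $X_1,\dots,X_n$ in $R^d$, which need not have the same distribution. Put $F_n(x)=n^{-1}\sum_i1_{\{X_i\le x\}}$, $F(x)=EF_n(x)$ and

$$D_n=\sup_x|F_n(x)-F(x)|.\tag{1.1}$$

For identically distributed observations on the line, Dvoretzky, Kiefer and Wolfowitz [1] bound $P\{D_n\ge\epsilon\}$ by a multiple of $e^{-2n\epsilon^2}$. Massart [2] finds the best multiple, and Reeve [3] refines the exponent. Bretagnolle [4] treats unequal distributions on the line. For identically distributed vectors and $0<b<2$, Kiefer [5] obtains

$$P\{D_n\ge\epsilon\}\le C_3(b,d)\,e^{-(2-b)n\epsilon^2}.\tag{1.2}$$

Devroye [6] keeps the exponent 2 and allows unequal distributions:

$$P\{D_n\ge\epsilon\}\le2e^2(2n)^de^{-2n\epsilon^2},\qquad n\epsilon^2\ge d^2.\tag{1.3}$$

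Write $\lambda=\epsilon\sqrt n$. Adler and Brown [7] show that the largest possible tail of the limiting Gaussian process has the order $\lambda^{2d-2}e^{-2\lambda^2}$. Talagrand's inequalities [8] (see also [9, Section 2.14]) give bounds of this type for finite identically distributed samples, with constants depending on $d$. Such bounds overestimate the probability when $n\epsilon^4$ is large. For fixed $\epsilon$, the correct exponential rate is classical [10]:

$$I(\epsilon)=\min_{0<p\le1-\epsilon}K(p+\epsilon,p),\qquad K(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$

We determine the largest possible value of $P\{D_n\ge\epsilon\}$ over the whole range of $n$, $d$ and $\epsilon$, up to a factor exponential in $d$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. Let

$$\Psi=\Big(1+\frac{n\epsilon^2}d\Big)^{d-1}(1-\epsilon)^{-\lfloor d/2\rfloor}e^{-nI(\epsilon)}.\tag{1.4}$$

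Our main result is that, for all $n,d\ge1$, all $0<\epsilon<1$ and all independent $X_1,\dots,X_n$,

$$P\{D_n\ge\epsilon\}\le C^d\,\Psi.\tag{1.5}$$

Conversely, for each $d$ there is a distribution on $R^d$ such that independent observations from it satisfy

$$P\{D_n\ge\epsilon\}\ge c^d\min(1,\Psi)\qquad\text{for all }n\ge1,\ 0<\epsilon<1.\tag{1.6}$$

The power $\lambda^{2d-2}$ and the rate $I$ come from the work just cited. What is new, to our knowledge, is the matching finite sample estimate. It requires no relation between $n$, $d$ and $\epsilon$, and it identifies the factor $(1-\epsilon)^{-\lfloor d/2\rfloor}$.

There are three consequences. First, under the conditions of (1.5),

$$P\{D_n\ge\epsilon\}\le C^d(1+n\epsilon^2/d)^{d-1}e^{-2n\epsilon^2-2n\epsilon^4/9}.\tag{1.7}$$

Second, the optimal power of $n$ in (1.3) is $(d-1)/2$. More precisely, with the supremum taken over $0<\epsilon<1$ and all independent samples of size $n$ in $R^d$,

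$$c^d(1+n/d)^{(d-1)/2}\le\sup e^{2n\epsilon^2}P\{D_n\ge\epsilon\}\le C^d(1+n/d)^{(d-1)/2}.\tag{1.8}$$

The lower bound is attained by identically distributed observations, and it persists under the restriction $n\epsilon^2\ge d^2$ when $n\ge32d^3$. It shows that the bound $d(n+1)e^{-2n\epsilon^2}$ stated by Naaman [11] cannot hold in general for any $d\ge4$. Third, the smallest constant for which (1.2) holds for all $n$, $\epsilon$ and $F$ satisfies

$$c^d\,b^{-(d-1)}\le C_3(b,d)\le C^d\,b^{-(d-1)},\qquad0<b<2.\tag{1.9}$$

The absolute constants produced by our proofs are large, so (1.3) can be numerically better for moderate $n$. The upper bound in (1.8) improves on (1.3), for every $d$ and $\epsilon$, once $n$ exceeds an absolute constant.

As in [8], the proof of (1.5) divides the orthants into small classes and separates a binomial term from a local fluctuation. To count the classes we use random sampling in the manner of Clarkson and Shor [12], McMullen's upper bound theorem [13], and the known relation between empty orthants and polyhedra [14, 15]. Brackets indexed by compositions of an integer appear, for the uniform distribution, in [16]. The distribution in (1.6) is built from antidiagonal segments, as in the bivariate example of [7] and in constructions of many maximal empty boxes [17].

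## 2. Proofs

Put $r=\lfloor d/2\rfloor$, $\delta=1-\epsilon$ and $Q_0=1+\lambda^2/d$. Let $\mu$ be the average of the laws of the $X_i$, let $N(A)$ be the number of observations in $A$, and let $\nu(A)=N(A)-n\mu(A)$.

*Binomial estimates.* Let $J$ be binomial $(n,p)$, and write $f_p(k)=P\{J=k\}$ and $T_p(k)=P\{J\ge k\}$. For $np\le k\le n$,

$$k(1-p)f_p(k)=(n-k+1)p\,f_p(k-1)\le\big(k-np+\sqrt{(n-k)p}\,\big)T_p(k).\tag{2.1}$$

Indeed, the first two expressions equal $E[J-np;\,J\ge k]$, by de Moivre's identity. Summing that identity over $k+1,\dots,n$ gives $E[(J-np)(J-k);\,J\ge k]\le(n-k)pT_p(k)$. Since $J-np\ge J-k$, the Cauchy–Schwarz inequality gives $E[J-k\mid J\ge k]\le\sqrt{(n-k)p}$.

Next let $Y$ be a sum of $n$ independent $[0,1]$-valued variables with $EY=np$. Let $1\le k\le n$ and $\alpha=\log(T_p(k-1)/T_p(k))$. Then

$$P\{Y\ge y\}\le e\,T_p(k)\,e^{\alpha(k-y)}\qquad\text{for all real }y.\tag{2.2}$$

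The argument is that of Bentkus [18]. Log-concavity of $T_p$ gives $P\{J>y\}\le T_p(k)e^{\alpha(k-y)}$. By Hoeffding's comparison [19], $Eg(Y)\le Eg(J)$ for convex $g$. Thus $P\{Y\ge y\}\le\alpha E(J-y+1/\alpha)_+$, and integrating the tail gives (2.2).

*The rate function.* For $0<p\le\delta$ write $q=p+\epsilon$ and $\varphi(p)=K(q,p)$. With $\theta=\log\frac{q(1-p)}{p(1-q)}$,

$$\varphi'(p)=\theta-\frac{\epsilon}{p(1-p)},\qquad\varphi''(p)=\epsilon^2\Big(\frac1{qp^2}+\frac1{(1-q)(1-p)^2}\Big).\tag{2.3}$$

The derivative is negative at $\delta/2$, is positive at $1/2$ if $\delta>1/2$, and tends to infinity at $\delta$. Hence the minimizer $p_*$ satisfies

$$\delta/2<p_*<\min(\delta,1/2).\tag{2.4}$$

We put $j_*=n(\delta-p_*)$. We shall also use the standard estimates

$$I(\epsilon)\ge2\epsilon^2+\tfrac49\epsilon^4,\qquad I(\epsilon)\le2\epsilon^2+\epsilon^4\ \ (\epsilon\le\tfrac12),\qquad\log\tfrac1\delta-2\le I(\epsilon)\le\log\tfrac1\delta.\tag{2.5}$$

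For the first, insert $1/(u(1-u))\ge4+16(u-\frac12)^2$ in $K(q,p)=\int_p^q\frac{q-u}{u(1-u)}du$, and note that the triangular density $2(q-u)/\epsilon^2$ has variance $\epsilon^2/18$. The two upper bounds follow by taking $p=\delta/2$ and $p=\delta$. The remaining bound follows from $K(q,p)\ge\epsilon\log(1/\delta)-\log2$.

**Proof of (1.5).** Let $F^{(j)}$ be the $j$th marginal of $F$. Replace each coordinate $X_{ij}$ by a point chosen uniformly, and independently, from $[F^{(j)}(X_{ij}-),F^{(j)}(X_{ij})]$. Almost surely, for all $x$, the old vector is at most $x$ exactly when the new one is at most $(F^{(j)}(x_j))_j$. Thus $D_n$ does not decrease, and we may assume that $\mu$ has uniform marginals on $[0,1]$.

An *orthant* is now a set $[0,x]$ with $x\in[0,1]^d$. Let $\mathcal C$ be either the class of orthants or the class of their complements. By continuity, a member of $\mathcal C$ can be enlarged within $\mathcal C$ to any prescribed larger mass.

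For arbitrary $0<p<q\le1$ define

$$\sigma^2=nq(1-p),\quad s=\frac{n^2(q-p)^2}{\sigma^2},\quad Q=1+\frac sd,\quad h=\frac{p(1-p)}{100Q},\quad k=\lceil nq\rceil.$$

Let $E(p,q)$ be the event that some $A\in\mathcal C$ has $p\le\mu(A)\le p+h$ and $\nu(A)\ge n(q-p)$. In Steps 1–4 we prove the local inequality

$$P\{E(p,q)\}\le C^d\,(p(1-p))^{-r}\,Q^{d-1}\,T_p(k).\tag{2.6}$$

*Step 1: empty orthants.* Take $M$ points with no ties in any coordinate, and replace the coordinates by their ranks. Call $z\in\{0,\dots,M\}^d$ *empty* if no rank vector $y$ satisfies $y\le z$. We claim that there are at most $2\binom{M+r+1}r$ maximal empty vectors.

Fix $t>d(d+1)$ and consider the polyhedron

$$\mathcal P=\Big\{w\ge0:\ \sum_jt^{y_j}w_j\ge1\text{ for every rank vector }y\Big\}.$$

McMullen's theorem [13] states that a $d$-dimensional polytope with $m$ facets has at most

$$\binom{m-\lceil d/2\rceil}{r}+\binom{m-r-1}{\lceil d/2\rceil-1}$$

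vertices. Truncating $\mathcal P$ by one distant hyperplane gives $m\le M+d+1$. Hence $\mathcal P$ has at most $2\binom{M+r+1}r$ vertices.

For a vertex $v$, let $z_j(v)$ be the largest $i\in\{1,\dots,M\}$ with $t^iv_j<1/d$, or zero if there is none. Since $v\in\mathcal P$, the vector $z(v)$ is empty. Conversely, if $z$ is empty, then $w=(t^{-z_j-1})_j$ lies in $\mathcal P$. By Carathéodory's theorem, $w$ dominates a convex combination of at most $d+1$ vertices, so some vertex has $v\le(d+1)w$. Then $t^{z_j}v_j\le(d+1)/t<1/d$, and $z\le z(v)$. Every maximal empty vector is therefore some $z(v)$, which proves the claim.

*Step 2: a random cover.* Given $0<p'\le1$, we construct a random finite family $\mathcal U$ of orthants of mass at most $3p'$ such that

$$E|\mathcal U|\le C^d(p')^{-r},\qquad P\{A\subset U\text{ for some }U\in\mathcal U\}\ge e^{-d}/2\tag{2.7}$$

for every orthant $A$ with $\mu(A)\le p'$.

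Let $\Pi$ be a Poisson process with intensity $(d/p')\mu$, independent of the sample, and let $M$ be its number of points. For each maximal empty vector $z$ of $\Pi$, let $x_j$ be the $(z_j+1)$st smallest $j$th coordinate, or $\infty$ if $z_j=M$. Put $[0,x]\cap[0,1]^d$ in $\mathcal U$ if its mass is at most $3p'$. The first assertion of (2.7) follows from Step 1, because

$$\binom{M+r+1}r\le(p')^{-r}(1+p')^{M+r+1},\qquad E(1+p')^M=e^d.$$

The orthant $A=[0,a]$ misses $\Pi$ with probability at least $e^{-d}$. On this event start with $x=a$, and for $j=1,\dots,d$ in turn increase $x_j$ to

$$\inf\{y_j:\ y\in\Pi,\ y_l<x_l\text{ for all }l\ne j\}.$$

A point that stops one coordinate still blocks it after the later increases. So the final $x$ corresponds to a maximal empty vector. The conditioning and the first $j-1$ steps involve only points with $y_j\le a_j$. Given them, the mass added at step $j$ is stochastically smaller than an exponential variable with mean $p'/d$. By Markov's inequality, the total added mass is at most $2p'$ with conditional probability at least $1/2$. This proves (2.7).

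*Step 3: brackets.* Let $\tilde p=p$ if $\mathcal C$ consists of orthants, and $\tilde p=1-p$ otherwise. Take $p'=\tilde p+h$ in Step 2. Fix an orthant $U$ with $\mu(U)\le3p'$, and put $g=h/d$.

Let $A=[0,a]\subset U$ satisfy $|\mu(A)-\tilde p|\le h$. Put $A_j=\{y\in U:y_l\le a_l\text{ for }l\le j\}$, and let $v_j$ be $\mu(A_{j-1}\setminus A_j)$ rounded down to a multiple of $g$. Starting from $L_0=H_0=U$, define

- $H_j=H_{j-1}\cap\{y_j\le t\}$, where $t\in[0,1]$ is largest such that $\mu(H_{j-1}\cap\{y_j>t\})\ge v_j$;
- $L_j=L_{j-1}\cap\{y_j\le t\}$, where $t\in[0,1]$ is smallest such that $\mu(L_{j-1}\cap\{y_j>t\})\le v_j+g$.

If $L_{j-1}\subset A_{j-1}\subset H_{j-1}$, then $t=a_j$ meets both conditions. By induction, $L_d\subset A\subset H_d$. Moreover $\mu(H_d\setminus L_d)\le h$, and the pair $(L_d,H_d)$ depends only on $U$ and $v$.

The integer $\sum_jv_j/g$ has at most $3d$ possible values. Each is at most

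$$\frac{\mu(U)-\tilde p+h}g\le\frac{\min(1-\tilde p,2\tilde p)+4h}g\le\frac{3p(1-p)+4h}g\le304\,dQ.$$

The number of pairs is therefore at most $3d(305\,dQ)^{d-1}/(d-1)!\le C^dQ^{d-1}$.

Pass to complements if $\mathcal C$ requires it. Since $\mu$ has no atoms, we can then shrink the lower set or enlarge the upper set by mass at most $h$, so that each bracket $L\subset H$ satisfies

$$\mu(L)\le p\le\mu(H),\qquad\mu(H\setminus L)\le2h.\tag{2.8}$$

*Step 4: one bracket.* We show that (2.8) implies

$$P\{\nu(A)\ge n(q-p)\text{ for some }A\in\mathcal C\text{ with }L\subset A\subset H,\ \mu(A)\ge p\}\le7e^{2d}T_p(k).\tag{2.9}$$

Put $\tau=\sqrt{s+d}/\sigma$, and suppose first that $\tau\ge1/10$. The event implies $N(H)\ge k$. Retain each observation in $H$ independently with probability $p/\mu(H)$, and apply (2.2) to the number retained. This gives

$$P\{N(H)\ge k\}\le e(1+2h/p)^kT_p(k).$$

Since $2kh/p\le d/(50\tau^2)+1/50\le2d+1/50$, we obtain (2.9).

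Now let $\tau<1/10$. Then $\sigma>10$ and $n(1-q)p=\sigma^2-\sigma\sqrt s\ge0.9\sigma^2$. By (2.1), the number $\alpha$ in (2.2) satisfies

$$\alpha\le\frac{f_p(k-1)}{T_p(k)}\le\frac{\sigma\sqrt s+1+\sigma}{0.9\sigma^2}\le2\tau.$$

Let $S=H\setminus L$ and $w_i=P\{X_i\in S\}$. If $X_i\notin S$, set $\xi_i=1_L(X_i)$. Otherwise draw $\xi_i$ independently as a Bernoulli variable with parameter $P\{X_i\in L\mid X_i\notin S\}$, taken to be zero if $w_i=1$. The vector $\xi$ is independent of the indices and positions of the observations in $S$, and $1_L(X_i)=\xi_i(1-1_S(X_i))$.

Choose $\omega\in[0,1]$ with $\mu(L)+\omega\mu(S)=p$, and put

$$Y=\sum_i\big((1-w_i)\xi_i+\omega w_i\big).$$

This is a sum of independent $[0,1]$-valued variables with mean $np$. For $L\subset A\subset H$,

$$\nu(A)=Y-np+\nu(A\cap S)+\sum_i\xi_i(w_i-1_S(X_i)).$$

For $A\in\mathcal C$ this is at most $Y-np+Z_1+Z_2$, where

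$$Z_1=\sup_{O\text{ orthant}}\pm\nu(O\cap S),\qquad Z_2=\sum_i\xi_i'(w_i-1_S(X_i)).$$

For orthants we take the plus sign and $\xi_i'=\xi_i$. For complements we take the minus sign and $\xi_i'=\xi_i-1$.

For fixed points $y_i$ and independent symmetric signs $e_i$,

$$P\Big\{\max_O\sum_ie_i1_O(y_i)\ge z\Big\}\le2^dP\Big\{\sum_ie_i\ge z\Big\}\qquad\text{for all real }z.$$

This is the usual iteration of Lévy's inequality (cf. [20]). Reveal the signs in the order of one coordinate, and stop when some orthant first reaches $z$. Removing that coordinate's constraint adds a conditionally symmetric sum, so each coordinate costs a factor 2.

Let $\beta=4\tau<0.4$. Symmetrization and the last display give

$$Ee^{2\beta Z_1}\le2^dE(\cosh4\beta)^{N(S)}\le2^de^{16\beta^2n\mu(S)}.$$

Since $|\xi_i'|\le1$, we also have $E[e^{2\beta Z_2}\mid\xi]\le e^{4\beta^2n\mu(S)}$. The variable $Z_1$ is independent of $\xi$, and $n\mu(S)\le2nh\le d/(50\tau^2)$. Hence, by Cauchy–Schwarz,

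$$E[e^{\beta(Z_1+Z_2)}\mid\xi]\le2^{d/2}e^{3.2d}\le e^{4d}.$$

Given $\xi$, the sum $Z_1+Z_2$ is thus stochastically smaller than $Z=(4d+\mathcal E)/\beta$, where $\mathcal E$ is an independent standard exponential variable. By (2.2) and $\alpha\le\beta/2$, the probability in (2.9) is at most

$$P\{Y+Z\ge nq\}\le e^{1+\alpha}T_p(k)\,Ee^{\alpha Z}\le7e^{2d}T_p(k).$$

This proves (2.9).

Whenever $E(p,q)$ occurs, the orthant defining a witness lies in a member of $\mathcal U$ with conditional probability at least $e^{-d}/2$. Therefore

$$P\{E(p,q)\}\le2e^d\cdot E|\mathcal U|\cdot C^dQ^{d-1}\cdot7e^{2d}T_p(k),$$

which gives (2.6).

*Step 5: summation over the levels.* The function $I$ is convex, so $\Psi$ is continuous in $\epsilon$. Also $\nu(A^c)=-\nu(A)$. It therefore suffices to show, for both choices of $\mathcal C$, that

$$P_\epsilon:=P\{\nu(A)>n\epsilon\text{ for some }A\in\mathcal C\}\le C^d\Psi.$$

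Suppose first that $\lambda^2<16d$. If $\epsilon\le1/2$, then $\Psi\ge e^{-48d}$ by (2.5), and there is nothing to prove. If $\epsilon>1/2$, then $n<64d$. A witness has $\mu(A)<\delta$ and $N(A)>n\epsilon$, and enlarging it to mass $\delta$ shows that $E(\delta,\epsilon)$ occurs. For this pair, $Q\le65$ and

$$T_\delta(\lceil n\epsilon\rceil)\le2^n\delta^{n\epsilon}\le4^n\delta^n\le4^ne^{-nI(\epsilon)}.$$

So (2.6) gives the result.

Now suppose that $\lambda^2\ge16d$. Take $q=p+\epsilon$ and regard $h$ as a function of $p$. A witness can be taken to have mass $u\in(0,\delta)$. For $u-h(u)/2\le p\le u$, the definition of $h$ gives $h(u)/2\le h(p)\le2h(u)$, so $E(p,p+\epsilon)$ occurs for all these $p$. Consequently

$$P_\epsilon\le4\int_0^\delta\frac{P\{E(p,p+\epsilon)\}}{h(p)}\,dp.$$

Put $G(p)=\delta/(p(1-p))\ge1$. Since $q\ge p/\delta$, we have $1/q\le G$ and $Q\le GQ_0$. By (2.6) and $r+1\le d$,

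$$P_\epsilon\le C^d\delta^{-r-1}Q_0^d\int_0^\delta G(p)^{2d}\,T_p(\lceil n(p+\epsilon)\rceil)\,dp.\tag{2.10}$$

Let $p_k=k/n-\epsilon$ for $n\epsilon<k\le n$, and consider $p>0$ in $(p_k-1/n,p_k]$. The ratios $f_p(i+1)/f_p(i)$ are at most $1-\epsilon$ for $i\ge k$, so $T_p(k)\le f_p(k)/\epsilon$. On the same interval,

$$\frac{\partial}{\partial p}\log\big(G(p)^{2d}f_p(k)\big)\ge\frac{n\epsilon-2d}{p(1-p)}\ge\frac{n\epsilon}{2\delta}.$$

Since $\min(1/n,\,2\delta/(n\epsilon))\le3\delta/n$, the integral in (2.10) is at most

$$\frac{3\delta}{n\epsilon}\sum_kG(p_k)^{2d}f_{p_k}(k).\tag{2.11}$$

Write $j=n-k$ and $y=n(\varphi(p_k)-I(\epsilon))$. Stirling's formula gives

$$c\le f_{p_k}(k)\,e^{nI(\epsilon)+y}\sqrt{1+jk/n}\le C.\tag{2.12}$$

We need two lower bounds for $y$. First, (2.3) gives $\varphi''\ge\epsilon^2(\log G)''$, while (2.4) gives $G(p_*)\le4$ and $|(\log G)'(p_*)|\le2/\delta$. Integrating twice from $p_*$, we obtain

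$$\log G(p_k)\le4+y/\lambda^2.$$

Second, $\varphi''\ge\epsilon^2/(1-q)$, and the same integration gives

$$y\ge\epsilon^2\big(j\log(j/j_*)-j+j_*\big)\ge\epsilon^2(\sqrt j-\sqrt{j_*})^2.$$

Now $n/k\le G(p_k)$ and $2d+1\le\lambda^2/2$. Hence the sum in (2.11) is at most

$$Ce^{-nI(\epsilon)}\sum_k\frac{G(p_k)^{2d+1}e^{-y}}{\sqrt{1+j}}\le C^de^{-nI(\epsilon)}\sum_{j\ge0}\frac{e^{-\epsilon^2(\sqrt j-\sqrt{j_*})^2/2}}{\sqrt{1+j}}\le\frac{C^d}\epsilon e^{-nI(\epsilon)}.$$

For the last step, group the terms according to $\lfloor\sqrt j\rfloor$. We conclude that $P_\epsilon\le C^d\delta^{-r}Q_0^d\lambda^{-2}e^{-nI(\epsilon)}$, and $Q_0\le\lambda^2$ finishes the proof. Q.E.D.

**Proof of (1.6).** Take $r$ copies of $(0,2)$, called long blocks. If $d$ is odd, add one copy of $(0,1)$, the short block. Choose a point uniformly from their disjoint union, which has length $d$. If it lies at position $u$ in the $i$th long block, let coordinates $2i-1$ and $2i$ of $X$ be $u$ and $2-u$. If it lies at position $u$ in the short block, let the last coordinate be $u$. All other coordinates are zero.

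For $x\ge0$, the set $\{X\le x\}$ selects an arbitrary closed interval, possibly empty, in each long block, and an initial interval in the short block. Its mass is its total length divided by $d$.

*Case 1: $n<64d$.* With probability at least $r!/d^r\ge c^d$, the first $\min(n,r)$ observations lie in the left halves of different long blocks. If $n\le r$, then $D_n=1$ on this event. If $n>r$, take intervals of length $\delta$ starting at these observations, and an initial interval of length $\delta$ in the short block if there is one. Their union has mass between $\delta/2$ and $\delta$. With conditional probability at least $(\delta/2)^{n-r}$ it contains the whole sample, and then $D_n\ge\epsilon$. Thus $P\{D_n\ge\epsilon\}\ge c^d\min(1,\delta^{n-r})$. By (2.5), $\Psi\le C^d\delta^{n-r}$, so (1.6) holds.

*Case 2: $\lambda^2\ge16d$.* We construct many sets on which a deviation may occur, and show that these deviations do not overlap too much.

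First choose their masses. Let $\mathcal L$ consist of the numbers $p=\delta-j/n$ with

$$j=\lfloor j_*\rfloor-i\lceil\epsilon^{-2}\rceil,\qquad i=0,\dots,\lfloor\epsilon\sqrt{j_*}/4\rfloor.$$

These $j$ are nonnegative and satisfy $0\le j_*-j\le1+\sqrt{j_*}/(2\epsilon)$. It follows that

$$\sqrt{j_*}-\sqrt j\le2/\epsilon,\qquad p_*\le p\le\min(\delta,3/4),\qquad|\mathcal L|\ge\epsilon\sqrt{1+j_*}/5.$$

We have $\delta-p_*\le48p_*^2$. For $\epsilon\le1/2$ this follows from $p_*>1/4$. For $\epsilon>1/2$, the equation $\varphi'(p_*)=0$ gives $\delta-p_*\le p_*^{-1}e^{-1/(2p_*)}\le48p_*^2$. By (2.3), therefore, $\varphi''\le C\epsilon^2/(1-q)$ between $p_*$ and any $p\in\mathcal L$. Since $x\log x-x+1\le4(1-\sqrt x)^2$ on $[0,1]$,

$$n(\varphi(p)-I(\epsilon))\le C\epsilon^2(\sqrt{j_*}-\sqrt j)^2\le C.$$

The integer $k=n(p+\epsilon)$ is at least $n/2$, and $\sqrt{(n-k)p}\le n\epsilon$. So (2.1) gives $T_p(k)\ge f_p(k)/(16\epsilon)$. Together with (2.12), this yields

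$$\sum_{p\in\mathcal L}T_p(n(p+\epsilon))\ge c\,e^{-nI(\epsilon)}.\tag{2.13}$$

Next choose the sets. Put $\gamma=\delta d/\lambda^2$, and let $\Lambda=1/4$ if $\epsilon\ge0.9$ and $\Lambda=\delta/4$ otherwise. For $p\in\mathcal L$, choose integers $z_1,\dots,z_{d-r}$ with sum zero and $|z_i|\le\lambda^2/(4d)$. In the $i$th long block take an interval of length $2p+\gamma z_i$ whose left endpoint is a multiple of $\gamma$ in $[0,\Lambda]$. In the short block take the initial interval of length $p+\gamma z_{d-r}$. Since $|\gamma z_i|\le\delta/4$, these intervals fit in their blocks. Their union has mass $p$. Let $\mathcal A$ be the family of all sets so obtained.

A sum of independent uniform variables on a symmetric interval of integers has a mode at zero. So there are at least $(\lambda^2/4d)^{d-r-1}/d$ choices of $z$. Each long block has at least $\Lambda/\gamma\ge\lambda^2/(40\delta d)$ possible left endpoints. Thus $\mathcal A$ contains at least $c^d\delta^{-r}Q_0^{d-1}$ sets of each mass in $\mathcal L$. Writing $E_A=\{\nu(A)\ge n\epsilon\}$, we get from (2.13)

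$$\sum_{A\in\mathcal A}P\{E_A\}\ge c^d\Psi.\tag{2.14}$$

Fix $A\in\mathcal A$ of mass $p$, put $q=p+\epsilon$, and condition on any value of $N(A)$ that is at least $nq$. For another set $A'$, let $m_+=\mu(A'\setminus A)$ and $m_-=\mu(A\setminus A')$. The counts in these two differences are independent binomial variables. Their means are at most $nm_+(1-q)/(1-p)$ and at least $nm_-q/p$, respectively.

Let $\eta=\epsilon/(2p)$, so that $q/p=1+2\eta$. Because $p\ge p_*$, (2.3) gives $\theta\ge\epsilon/(p(1-p))\ge2\eta$. As $u/(e^u-1)$ is decreasing,

$$\frac{1-q}{1-p}=\frac{\epsilon/(p(1-p))}{e^\theta-1}\le\frac{2\eta}{e^{2\eta}-1},$$

and the resulting inequality is trivial if $q=1$. The logarithm of the conditional expectation of $e^{\eta(\nu(A')-\nu(A))}$ is therefore at most

$$nm_+\Big(\frac{2\eta}{e^\eta+1}-\eta\Big)+nm_-\big(\eta-(1+2\eta)(1-e^{-\eta})\big)\le-\frac{n\eta^2(m_++m_-)}{2+\eta}.$$

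Here $\eta^2/(2+\eta)\ge\epsilon^2/(8\delta)$. If $\Delta=d(m_++m_-)$ denotes the length of the symmetric difference, we obtain

$$P\{\nu(A')\ge\nu(A)\mid E_A\}\le e^{-\Delta/(8\gamma)}.\tag{2.15}$$

Call two members of $\mathcal A$ *neighbors* if their intervals meet in every long block. Let $R_A$ count the neighbors $A'$ of $A$, including $A$, with $\nu(A')\ge\nu(A)$. For neighbors, $\Delta$ is the sum of the displacements of the $d$ free endpoints. For a fixed mass of $A'$, each endpoint ranges over a translate of $\gamma\mathbb Z$. So the sum of $e^{-\Delta/(16\gamma)}$ over the neighbors of that mass is at most $34^d$. If the two masses are $i$ places apart in $\mathcal L$, then $\Delta\ge di/\lambda^2\ge i\gamma$. Splitting the exponent in (2.15) into halves gives

$$E[R_A\mid E_A]\le34^{d+1}.\tag{2.16}$$

We next define events $M_A$ such that $M_A$ and $M_{A'}$ can occur together only for neighbors, and

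$$P\{M_A\mid E_A\}\ge e^{-2d}/2.\tag{2.17}$$

If $\epsilon<0.9$, all members of $\mathcal A$ are neighbors, and we let $M_A$ be the sure event. If $\epsilon\ge0.9$, let $M_A$ be the event that $A$ contains a strict majority of the observations in every long block. Two sets with this property are neighbors.

To check (2.17) for $\epsilon\ge0.9$, condition on which observations lie in $A$. There are at least $0.9n$ of them. Each falls in a given long block with probability at least $1.5/d$. Each observation outside $A$ does so with probability at most $2.3/d$. Set aside $d$ of the observations in $A$. Among the remaining observations in block $i$, let $V_i$ be the number inside $A$ and $W_i$ the number outside. Put $B_i=(W_i+1-V_i)_+$. Then

$$EB_i^2\le Ee^{W_i+1-V_i}\le e^{2-0.4n/d}\le1.$$

So $\sum_iB_i^2\le d$ with probability at least $1/2$. On this event $B=\sum_iB_i\le d$ and $\prod_iB_i!\le e^d$. The first $B$ observations set aside then put exactly $B_i$ points in block $i$, for every $i$, with probability at least $B!\,d^{-B}/\prod_iB_i!\ge e^{-2d}$. This produces $M_A$ and proves (2.17).

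Finally, list the sets for which $E_A\cap M_A$ occurs in decreasing order of $\nu(A)$. They are all neighbors, so the $i$th has $R_A\ge i$. Hence

$$\sum_{A\in\mathcal A}1_{E_A\cap M_A}R_A^{-2}\le2\cdot1_{\{D_n\ge\epsilon\}}.$$

By Hölder's inequality, (2.16) and (2.17),

$$E[1_{M_A}R_A^{-2}\mid E_A]\ge\frac{P\{M_A\mid E_A\}^3}{E[R_A\mid E_A]^2}\ge c^d.$$

Taking expectations and using (2.14), we get $P\{D_n\ge\epsilon\}\ge c^d\Psi$.

*Case 3: $n\ge64d$ and $\lambda^2<16d$.* Let $\epsilon'=4\sqrt{d/n}$, so that $\epsilon<\epsilon'\le1/2$. Case 2 and (2.5) give $P\{D_n\ge\epsilon\}\ge P\{D_n\ge\epsilon'\}\ge c^de^{-48d}$, which implies (1.6). Q.E.D.

**Proof of (1.7)–(1.9).** Inequality (1.7) is trivial for $n<d$. For $n\ge d$ put $y=I(\epsilon)-2\epsilon^2$. By (2.5), $\delta^{-r}\le e^{r(y+4)}\le e^{2d+ny/2}$ and $y\ge4\epsilon^4/9$. Substitution in (1.5) gives (1.7).

Let $u=n\epsilon^4/d$. By Cauchy–Schwarz,

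$$Q_0\le\sqrt{1+n/d}\,\sqrt{1+u}\le2\sqrt{1+n/d}\;e^{2u/9}.$$

So (1.7) gives the upper bound in (1.8). It also gives the upper bound in (1.9), since $Q_0\le(2/b)e^{b\lambda^2/d}$.

For the lower bounds, suppose that $\epsilon\le1/2$ and $n\epsilon^4\le d$. By (1.6), (2.5) and $e^{2\lambda^2}\ge Q_0^{d-1}$, the distribution constructed above satisfies

$$e^{2n\epsilon^2}P\{D_n\ge\epsilon\}\ge c^dQ_0^{d-1}.$$

For (1.8) take $\epsilon=\frac12(1+n/d)^{-1/4}$. Then $Q_0\ge\frac14\sqrt{1+n/d}$, and $n\epsilon^2\ge d^2$ when $n\ge32d^3$. For (1.9) take $n\epsilon^2=d/b$ with $n$ sufficiently large. Q.E.D.
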